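\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{^\mathsf{T}}
\newcommand{\fc}{f_\mathrm{c}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\lin}{^\mathrm{lin}}

\title{\bf What Does Missing Data Cost? An Information Law for Sampled-Data Tracking under Matched Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulations suggest that a learning-based controller can compensate for scarce data by running faster. We determine the best possible tradeoff for tracking over a fixed horizon. The plant is nonlinear with a known constant input matrix, and its unknown drift depends on the state and acts through the input channel. The full state is measured with Gaussian noise of variance $\sigma^2>0$, and inputs are neither constrained nor penalized. We prove that the least mean-square tracking error over all causal controllers at a sufficiently high frequency $\fc$ is $(2\sigma^2/\fc)\big(\Gamma+O((1+\Gamma)^{2/3})\big)$. Here, $\Gamma$ is the information that noisy samples of the drift, integrated along the reference, would add to the data. The law holds for every posterior, Gaussian or not, under which the $C^1$ norm of the drift has a bounded fourth moment. In its worst-case version, $\Gamma$ is a channel capacity. For Mat\'ern Gaussian processes trained on a grid and bi-Lipschitz references, three regimes result: the order of the error depends on the data alone, on a product of data and frequency, or on the frequency alone.
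\end{abstract}

\section{Introduction}
A controller based on a learned model has two remedies for model error: more training data and more frequent feedback. Both are expensive on a robot, so it matters how much of one can be exchanged for the other. R\"omer, Brunke, Zhou, and Schoellig~\cite{Romer} raised this question for dynamics learned with Gaussian processes (GPs). They gave sufficient stability conditions for a linearized model and observed in simulation that a higher control frequency offsets a smaller dataset. Their cost curves describe one design method. They leave open the best cost attainable from given data at a given frequency, with the nonlinear dynamics retained and with controllers that may keep learning during the run.

Most related guarantees also concern particular algorithms. The effect of data on GP-based control is studied in~\cite{Lederer}, computational delay in~\cite{Dai}, and sampling intervals for unknown linear systems in~\cite{Berberich,Yao}. The information gain of a kernel~\cite{Srinivas} appears in upper bounds on regret in nonlinear control~\cite{Kakade,Flynn}. Matching regret exponents for kernel-based reinforcement learning are derived in~\cite{Hu}. These works do not determine the optimal cost of a nonlinear plant as a function of data and frequency.

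The closest results come from information theory. For a signal observed in white noise, the causal estimation error is proportional to the mutual information~\cite{Duncan}, also under feedback~\cite{KZZ}. Mismatched and minimax versions are proved in~\cite{Weissman,No}. Limits on rejecting an exogenous disturbance with side information are given in~\cite{Martins}. In our problem, the disturbance is an unknown function of the controlled state. The information in these identities therefore depends on the controller, which is the dual effect of control~\cite{BarShalom}, and the identities alone do not give the optimal cost.

We show that this dependence is of lower order. We consider a fixed horizon, a constant input matrix, a state-dependent unknown drift, noisy state measurements, and free inputs. Our main contributions are:
\begin{itemize}
\item For matched drift whose $C^1$ norm has a bounded fourth moment, we prove that the optimal tracking cost is
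\begin{equation}\label{eq:law}
J^*=\frac{2\sigma^2}{\fc}\Big(\Gamma+O\big((1+\Gamma)^{2/3}\big)\Big),
\end{equation}
where the missing information $\Gamma$ does not involve any controller (Theorem~\ref{thm:main}). The lower bound covers all adaptive and probing controllers. To our knowledge, this is the first such characterization with a sharp constant for nonparametric nonlinear dynamics.
\item For $C^1$-bounded sets of matched drifts with common compact support, we prove the same law for the worst-case cost of randomized controllers (Corollary~\ref{cor:minimax}).
\item For GPs trained on a grid and bi-Lipschitz references, we compute the tradeoff for Mat\'ern and squared-exponential (SE) kernels, up to an additive $O(\fc^{-2})$. If Mat\'ern uncertainty also acts in an unactuated direction, the cost has a floor set by the data alone (Theorems~\ref{thm:matern} and~\ref{thm:se}).
\end{itemize}

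\textbf{Notation}: We write $|\cdot|$ for Euclidean and induced norms, and $\|g\|_{C^1}=\sup|g|+\sup|Dg|$. For a function $w$ on $[0,1]$, we put $w_k=w(t_k)$ and also write $w$ for the stacked samples $(w_1,\dots,w_{\fc})$, with $\|w\|^2=\sum_k|w_k|^2$. For such sequences, $w_0=0$, $(\Delta w)_k=w_k-w_{k-1}$, $w_{<k}=(w_1,\dots,w_{k-1})$, and $w\lin$ is the piecewise linear interpolant. Entropy $\mathcal H$, mutual information $\MI$, and relative entropy $\KL$ are in nats. The density of $\mathcal N(0,S)$ is $\varphi_S$, and $\E[X;\mathcal A]=\E[X1_{\mathcal A}]$. Positive constants $c,C$ may change between lines, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Problem Statement}
We consider the system
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)+Bu,\qquad t\in[0,1],
\end{equation}
with $x\in\R^n$ and $u\in\R^m$. The drift $f$ and the matrix $B$ of rank $m$ are known, and $g$ is unknown. Let $\Pi$ be the orthogonal projector onto the range of $B$, and let $\Pi_\perp=I-\Pi$. The task is to follow a reference $r$ with $\dot r=f(r)+Bu_\mathrm{r}$ and $r(0)=x(0)$.

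A dataset $\mathcal D$ enters through the posterior distribution of $g$. Unless stated otherwise, all probabilities and information quantities are conditional on $\mathcal D$.

\begin{assumption}\label{ass:reg}
The functions $f$ and $g$ are continuously differentiable. For some $L\ge1$, the quantities $\sup|Df|$, $\sup|\dot r|$, $\sup|Bu_\mathrm{r}|$, and $(\E\|g\|_{C^1}^4)^{1/4}$ are at most $L$.
\end{assumption}

If the prior fourth moment of $\|g\|_{C^1}$ is $M$, Markov's inequality shows that the last bound holds for a fraction at least $1-M/L^4$ of the datasets, whatever their size. Assumption~\ref{ass:reg} is in force throughout. The next one is used only where stated.

\begin{assumption}\label{ass:match}
The uncertainty is matched, i.e., $\Pi_\perp g=0$. Moreover, $f$ is $C^2$ with $\sup|D^2f|\le L$.
\end{assumption}

The control frequency $\fc\ge L$ is an integer, $T=1/\fc$, and $t_k=kT$. The measurements and the zero-order-hold input are
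\begin{equation}
y_k=x(t_k)+\sigma v_k,\qquad u(t)=\pi_k(y_1,\dots,y_k),\quad t\in[t_k,t_{k+1}).
\end{equation}
Here $\sigma>0$, and the $v_k\sim\mathcal N(0,I)$ are independent of each other and of $g$. A controller is any family of measurable maps $\pi_k$, which may depend on $\mathcal D$. With $e=x-r$, the optimal cost is
\begin{equation}
J^*=\inf_\pi\ \frac1{\fc}\sum_{k=1}^{\fc}\E|e(t_k)|^2=\inf_\pi\ T\,\E\|e\|^2 .
\end{equation}
Randomization cannot lower $J^*$, as one sees by conditioning on the random seed.

\begin{definition}\label{def:gamma}
Let $s(t)=\int_0^tg(r(\tau))\,\mathrm d\tau$. The missing information is
\[
\Gamma=\MI\big(g;\,(s_k+\sigma v_k)_{k=1}^{\fc}\big).
\]
\end{definition}

Our aim is to express $J^*$ through $\Gamma$. We abbreviate $G=1+\Gamma$. Until Section~\ref{sec:eval}, all constants depend only on $n$, $\sigma$, and $L$.

\section{Background}
\subsection{Gaussian Channels}
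Let $w$ be a random vector with finite second moment, and let $v$ be an independent standard Gaussian vector. Then~\cite{Cover}
\begin{equation}\label{eq:maxent}
\MI(w;w+\sigma v)\le\tfrac12\log\det\big(I+\sigma^{-2}\E ww\tp\big)\le\frac{\E\|w\|^2}{2\sigma^2}.
\end{equation}
The derivative of $\MI(w;\sqrt\gamma\,w+v)$ in $\gamma$ is half the minimum mean-square error of estimating $w$, which is nonincreasing in $\gamma$~\cite{GSV}. Hence, for $0\le\gamma\le1$,
\begin{equation}\label{eq:immse}
\MI(w;\sqrt\gamma\,w+v)\ge\gamma\,\MI(w;w+v),\qquad
\E\big\|w-\E[w\mid w+v]\big\|^2\le2\,\MI(w;w+v).
\end{equation}
For densities $p,q$ and a bounded function $\chi$, we also use
\begin{equation}\label{eq:pinsker}
(\E_p\chi-\E_q\chi)^2\le\KL(p\|q)\big(\tfrac23\E_p\chi^2+\tfrac43\E_q\chi^2\big).
\end{equation}
This follows by Cauchy--Schwarz from $(x-1)^2\le(\frac23x+\frac43)(x\log x-x+1)$, as in the proof of Pinsker's bound $\sqrt{\KL/2}$ on total variation~\cite{Tsybakov}.

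Slowly varying signals carry little information, as the following standard water-filling estimate shows.

\begin{lemma}\label{lem:cap}
For $w=(w_1,\dots,w_{\fc})$ with $w_k\in\R^n$, we have $\MI(w;w+\sigma v)\le C(\fc^2\,\E\|\Delta w\|^2)^{1/3}$.
\end{lemma}
\begin{proof}
The singular values of $\Delta$, each of multiplicity $n$, are
\begin{equation}\label{eq:sing}
2\sin\frac{(2j-1)\pi}{4\fc+2}\ge\frac{jT}{2},\qquad j=1,\dots,\fc .
\end{equation}
Apply Hadamard's inequality to~\eqref{eq:maxent} in an eigenbasis of $\Delta\tp\Delta$. Bound each term by $\log(1+x)\le bx+\max\{0,\log(1/b)\}$ with $b=j^2/\omega^2$. Since $\sum_{j\le\omega}\log(\omega/j)\le\omega$, the information is at most $2\fc^2\E\|\Delta w\|^2/(\sigma\omega)^2+n\omega$ for every $\omega>0$. Minimize over $\omega$.
\end{proof}

Since $\fc^2\|\Delta s\|^2\le\fc\|g\|_{C^1}^2$, Lemma~\ref{lem:cap} gives
\begin{equation}\label{eq:Gbound}
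G\le C\fc^{1/3}.
\end{equation}

\subsection{Gaussian Process Regression}
Consider a scalar GP whose reproducing kernel Hilbert space (RKHS) has norm $\|\cdot\|_0$. Observe it at $x^{(1)},\dots,x^{(N)}$ with independent Gaussian noise of variance $\sigma_\mathrm{n}^2>0$. The posterior is again a GP~\cite{RW}, and its covariance has the RKHS norm
\begin{equation}\label{eq:rkhs}
\|\phi\|_N^2=\|\phi\|_0^2+\sigma_\mathrm{n}^{-2}\sum_{i=1}^N\phi(x^{(i)})^2 .
\end{equation}
For Gaussian $g$, Fernique's theorem~\cite{Bogachev} and Assumption~\ref{ass:reg} give $\E\exp(c\|g\|_{C^1}^2)\le C$. A centered Gaussian vector in a Hilbert space satisfies $\E\|w\|^4\le3(\E\|w\|^2)^2$. The Paley--Zygmund inequality then yields
\begin{equation}\label{eq:pz}
\Pr\big(\|w\|^2\ge\tfrac12\E\|w\|^2\big)\ge\tfrac1{12}.
\end{equation}

\section{Methodology}
We first isolate the part of the disturbance that the controller can influence. We then show that every accurate controller must acquire almost $\Gamma$ nats, at a price of at least $2\sigma^2T$ each. Finally, we construct a controller that attains this cost.

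\subsection{Decomposition of the Tracking Error}
Integrating~\eqref{eq:plant} gives $e=a+s+\rho$, where
\begin{equation}
a(t)=B\int_0^t(u-u_\mathrm{r})\,\mathrm d\tau,\qquad
\rho(t)=\int_0^t\big[(f+g)(x)-(f+g)(r)\big]\,\mathrm d\tau .
\end{equation}
Put $d=s+\rho$. Since $a_k$ is a function of $y_{<k}$, observing $y_1,\dots,y_k$ is equivalent to observing $z_1,\dots,z_k$, where
\begin{equation}
z_k=y_k-r(t_k)-a_k=d_k+\sigma v_k .
\end{equation}
Both $d_k$ and $\rho_k$ are functions of $(g,z_{<k})$, and so are independent of $v_k$. Let $\Lambda=\lceil L+\|g\|_{C^1}\rceil$. This positive integer satisfies $\E\Lambda^4\le C$ and $\mathcal H(\Lambda)\le1+\log\E\Lambda\le C$.

\begin{lemma}\label{lem:path}
For every controller and every interval $I_k=[t_{k-1},t_k]$,
\begin{gather}
\sup_{I_k}|e-e\lin|\le\tfrac T2\big(L\sup_{I_k}|e|+\Lambda\big),\label{eq:ripple}\\
\|\rho\|\le\fc\|\Delta\rho\|\le\Lambda\big(4\|e\|+\Lambda\sqrt T\big).\label{eq:rho}
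\end{gather}
\end{lemma}
\begin{proof}
On $I_k$, the derivative $\dot e$ differs from the constant $Bu$ by at most $L|e|+\Lambda$, which gives~\eqref{eq:ripple}. As $LT\le1$, it follows that $\sup_{I_k}|e|\le2|e_{k-1}|+2|e_k|+\Lambda T$. Integrating $|\dot\rho|\le\Lambda|e|$ over each $I_k$ gives the second inequality in~\eqref{eq:rho}. The first is Cauchy--Schwarz.
\end{proof}

\subsection{A Lower Bound for All Controllers}
For a controller of finite cost, define
\[
U=1+\E\|e\|^2,\qquad \epsilon_k^*=d_k-\E[d_k\mid z_{<k}]=e_k-\E[e_k\mid z_{<k}].
\]

\begin{lemma}\label{lem:converse}
Every controller of finite cost satisfies
\begin{equation}\label{eq:converse}
\frac{\E\|e\|^2}{2\sigma^2}\ \ge\ \frac{\E\|\epsilon^*\|^2}{2\sigma^2}\ \ge\ \MI(g;z)\ \ge\ \Gamma-\sqrt G-C\big(U\sqrt G\big)^{1/3}.
\end{equation}
\end{lemma}
\begin{proof}
The first inequality is immediate. Given $z_{<k}$, the measurement $z_k$ is a known vector plus $\epsilon_k^*+\sigma v_k$, and $\epsilon_k^*$ is a function of $g$. The chain rule and~\eqref{eq:maxent} give the second inequality.

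For the third, we reveal a noisy copy of $\rho$. Let $\theta=\rho+\sigma\eta v'$, where $v'$ is an independent standard Gaussian vector and $\eta^2=G^{-1/2}$. Then $z-\theta=s+\sigma v-\sigma\eta v'$ does not involve the controller. By~\eqref{eq:immse} and the chain rule,
\[
\Gamma-\sqrt G\le\frac{\Gamma}{1+\eta^2}\le\MI(g;z-\theta)\le\MI(g;z)+\MI(g;\theta\mid z).
\]
As $\rho$ is a function of $(g,z)$,
\[
\MI(g;\theta\mid z)\le\MI(g,z;\theta)=\MI(\rho;\theta)\le\mathcal H(\Lambda)+\MI(\rho;\theta\mid\Lambda).
\]
Apply Lemma~\ref{lem:cap} to $\rho/\eta$ conditionally on $\Lambda$, followed by~\eqref{eq:rho} and H\"older's inequality:
\[
\MI(\rho;\theta\mid\Lambda)\le C\eta^{-2/3}\,\E\Big[\Lambda^{2/3}\,\E\big[\|e\|^2+\Lambda^2\mid\Lambda\big]^{1/3}\Big]\le C(U/\eta^2)^{1/3}.
\]
Since $U/\eta^2\ge1$, this bound also absorbs $\mathcal H(\Lambda)$.
\end{proof}

\subsection{Predicting the Disturbance}
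To attain the bound, we must predict $d=s+\rho$, although the law of $\rho$ depends on the predictor. We avoid this circularity by designing the predictor as if $\rho$ were a random walk. For a bandwidth $\Omega\ge1$ and each value $l$ of $\Lambda$ with positive probability, set
\begin{equation}
S_l=\sigma^2\big(I+(\Omega lT)^2(\Delta\tp\Delta)^{-1}\big),\quad
q_l(\cdot)=\E\big[\varphi_{S_l}(\cdot-s)\mid\Lambda=l\big],\quad
q=\sum_l\Pr(\Lambda=l)\,q_l .
\end{equation}
The density $q$ on $\R^{n\fc}$ does not depend on the controller. Let $q(\cdot\mid z_{<k})$ be its conditional density for the $k$-th block, and define
\[
\kappa_k=\KL\big(\mathcal N(d_k,\sigma^2I)\,\big\|\,q(\cdot\mid z_{<k})\big).
\]
The following bound is of the type known for Bayesian mixtures~\cite{Seeger}. Its use of concavity is related to the one-sided Gaussian deviation bounds in~\cite{BG}.

\begin{lemma}\label{lem:code}
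Every controller of finite cost satisfies, with $C$ independent of $\Omega$,
\[
\sum_k\E\kappa_k\le\Gamma+C\Big(\Omega^2+\frac{\Gamma+U}{\Omega}\Big).
\]
\end{lemma}
\begin{proof}
Write $S=S_\Lambda$, $H=I-\sigma^2S^{-1}$, and $\xi=S^{-1/2}(\rho+\sigma v)$. By~\eqref{eq:sing},
\[
\operatorname{tr}H\le\log\det(\sigma^{-2}S)\le n\sum_{j\ge1}\log\Big(1+\frac{4\Omega^2\Lambda^2}{j^2}\Big)\le2\pi n\Omega\Lambda .
\]
The matrices $0\preceq I-\sigma S^{-1/2}\preceq H\preceq I$ commute. Also, $S^{-1}\preceq(\sigma\Omega\Lambda T)^{-2}\Delta\tp\Delta$. With~\eqref{eq:rho}, these facts give
\begin{equation}\label{eq:aux}
\E\big[\|Hv\|^2\mid g\big]\le C\Omega\Lambda,\qquad
\E\|S^{-1/2}\rho\|^2\le\frac{CU}{\Omega^2},\qquad
\E\|\xi-v\|^2\le C\Big(\Omega+\frac U{\Omega^2}\Big).
\end{equation}
By the chain rule and $q\ge\Pr(\Lambda=l)\,q_l$,
\begin{equation}\label{eq:split}
\sum_k\E\kappa_k=\E\log\frac{\varphi_{\sigma^2I}(\sigma v)}{q(z)}
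\le\mathcal H(\Lambda)+\E\log\frac{\varphi_{\sigma^2I}(\sigma v)}{\varphi_S(\rho+\sigma v)}+\E F(\xi),
\end{equation}
where $F(w)=\log\big[\varphi_S(S^{1/2}w)/q_\Lambda(s+S^{1/2}w)\big]$.

The logarithm in the middle term on the right equals
\[
\tfrac12\log\det(\sigma^{-2}S)+\tfrac12\|\xi\|^2-\tfrac12\|v\|^2
\le C\Omega\Lambda+\tfrac12\|S^{-1/2}\rho\|^2+\sigma^{-1}\rho\tp(v-Hv).
\]
Causality gives $\E\rho\tp v=0$. By~\eqref{eq:rho} and~\eqref{eq:aux},
\[
\E|\rho\tp Hv|\le C\sqrt U\,\big(\E[\Lambda^2\|Hv\|^2]\big)^{1/2}\le C\sqrt{U\Omega}.
\]
Thus, the middle term is at most $C(\Omega+U/\Omega^2+\sqrt{U\Omega})$.

For the last term, fix $g$, let $s'$ be a fresh draw from the law of $s$ given $\Lambda$, and put $b=S^{-1/2}(s-s')$. Then
\[
F(w)=-\log\E_{s'}\exp\big(-\tfrac12\|b\|^2-b\tp w\big),
\]
so $F$ is concave. Let $Y=s+S^{1/2}v$. Since $v$ is independent of $g$, $S\succeq\sigma^2I$, and $\Lambda$ is a function of $g$,
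\[
\E F(v)=\MI(s;Y\mid\Lambda)\le\MI(s;s+\sigma v\mid\Lambda)\le\Gamma .
\]
Differentiation gives $\nabla F(v)=S^{-1/2}(s-\E[s\mid Y,\Lambda])$. Hence $\E\|\nabla F(v)\|^2\le2\Gamma$ by~\eqref{eq:immse}, applied given $\Lambda$. The inequality $F(\xi)\le F(v)+\nabla F(v)\tp(\xi-v)$ holds pathwise, however $\xi$ depends on $v$. With~\eqref{eq:aux}, it yields
\[
\E F(\xi)\le\Gamma+C\sqrt\Gamma\big(\sqrt\Omega+\sqrt U/\Omega\big).
\]
Insert these bounds in~\eqref{eq:split}, and use $\sqrt{\Gamma U}\le\Gamma+U$ and $\sqrt{x\Omega}\le x/\Omega+\Omega^2$.
\end{proof}

Next, we turn a predictive density into a point prediction without losing a constant factor. Let $\delta=\fc^{-1/6}$, and let $\psi$ be the projection onto the centered ball of radius $\log\fc$ in $\R^n$.

\begin{lemma}\label{lem:point}
Let $\fc\ge3$, let $p'$ be a density on $\R^n$, and let $\bar z\in\R^n$. Define $\hat d$ as the projection of $\bar z+\int\psi(y-\bar z)p'(y)\,\mathrm dy$ onto the ball of radius $\delta$ about $\bar z$. Then every $d$ in this ball satisfies
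\[
|d-\hat d|^2\le2\sigma^2\big(1+C\delta\log^2\fc\big)\,\KL\big(\mathcal N(d,\sigma^2I)\,\|\,p'\big)+CT .
\]
\end{lemma}
\begin{proof}
Put $p=\mathcal N(d,\sigma^2I)$ and $\kappa=\KL(p\|p')$. As $|d-\hat d|\le2\delta$, we may assume $\kappa\le2\delta^2/\sigma^2$. For a unit vector $b$, let $\chi(y)=b\tp\psi(y-\bar z)$. Then $\E_p\chi^2\le\sigma^2+\delta^2$, and Pinsker's inequality gives $\E_{p'}\chi^2\le\E_p\chi^2+C\delta\log^2\fc$. By~\eqref{eq:pinsker}, the means of $\psi(y-\bar z)$ under $p$ and $p'$ differ by at most
\[
\big[2\sigma^2\kappa(1+C\delta\log^2\fc)\big]^{1/2}\le C .
\]
By the Gaussian tail bound, the mean under $p$ is within $CT$ of $d-\bar z$. Projection onto a ball containing $d$ does not increase the distance to $d$. Squaring proves the claim.
\end{proof}

\subsection{The Optimal Tracking Cost}
\begin{theorem}\label{thm:main}
There are $C$ and $f_0$, depending only on $n$, $\sigma$, and $L$, such that under Assumptions~\ref{ass:reg} and~\ref{ass:match}, for all $\fc\ge f_0$,
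\begin{equation}\label{eq:main}
\Gamma-C(1+\Gamma)^{1/2}\ \le\ \frac{\fc\,J^*}{2\sigma^2}\ \le\ \Gamma+C(1+\Gamma)^{2/3}.
\end{equation}
The lower bound does not require Assumption~\ref{ass:match}.
\end{theorem}
\begin{proof}
For the lower bound, it suffices to consider controllers with $\E\|e\|^2\le2\sigma^2\Gamma$. These have $U\le CG$, so Lemma~\ref{lem:converse} gives the claim.

For the upper bound, let $W=\lceil\fc^{2/3}\rceil$. Let $\bar z_k$ be the average of $z_{k-W},\dots,z_{k-1}$, where all sequences are zero at indices $\le0$. Obtain $\hat d_k$ from Lemma~\ref{lem:point} with $p'=q(\cdot\mid z_{<k})$ and $\bar z=\bar z_k$. At time $t_{k-1}$, choose the input for which
\begin{equation}\label{eq:controller}
a_k=-\Pi\hat d_k .
\end{equation}
This is possible because the input can place $a_k$ anywhere in the range of $B$. With $\epsilon=d-\hat d$, we obtain $\Pi e_k=\Pi\epsilon_k$. By Assumption~\ref{ass:match} and Gronwall's inequality,
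\begin{equation}\label{eq:perp}
\Pi_\perp\dot e=\Pi_\perp\big(f(x)-f(r)\big),\qquad \sup|\Pi_\perp e|\le C\int_0^1|\Pi e|\,\mathrm dt .
\end{equation}

\emph{Step 1: A coarse bound.} Let $\bar e=\sup|e|$, which is finite on every path, and let $\bar v=\max_k|v_{k-W}+\dots+v_{k-1}|/W$. Since $|\dot d|\le L\bar e+\Lambda$ and $WT\le2\delta^2$,
\[
|d_k-\bar z_k|\le2\delta^2(L\bar e+\Lambda)+\sigma\bar v,\qquad|\epsilon_k|\le\delta+|d_k-\bar z_k| .
\]
Together with~\eqref{eq:ripple} and~\eqref{eq:perp}, this gives $\bar e\le C(\delta+\delta^2\bar e+\delta^2\Lambda+\bar v)$. For large $f_0$, the term $C\delta^2\bar e$ can be absorbed. Thus, with $\vartheta=C_0\max\{\delta^2\Lambda,\bar v\}$ for a suitable constant $C_0$,
\begin{equation}\label{eq:coarse}
\max_k|d_k-\bar z_k|\le\vartheta,\qquad\bar e+\max_k|\epsilon_k|\le C(\delta+\vartheta).
\end{equation}
In particular, $U<\infty$. Let $\mathcal A=\{\vartheta\le\delta\}$. Each average in $\bar v$ is Gaussian with covariance at most $\delta^4I$. Markov's inequality and a union bound give
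\[
\E[\vartheta^2;\mathcal A^c]\le C\delta^6\,\E\Lambda^4+C\fc\exp(-c\delta^{-2})\le CT,
\]
and therefore
\begin{equation}\label{eq:bad}
\E\big[\|e\|^2+\|\epsilon\|^2;\mathcal A^c\big]\le C .
\end{equation}
On $\mathcal A$, we have $|d_k-\bar z_k|\le\delta$, $|\epsilon_k|\le2\delta$, and $\sup|e-e\lin|\le CT\Lambda$.

\emph{Step 2: The prediction error.} Lemma~\ref{lem:point} applies on $\mathcal A$, and $\kappa_k\ge0$ everywhere. With~\eqref{eq:bad},
\begin{equation}\label{eq:epskappa}
\E\|\epsilon\|^2\le2\sigma^2\big(1+C\delta\log^2\fc\big)\sum_k\E\kappa_k+C .
\end{equation}
On $\mathcal A$, \eqref{eq:perp} gives $\|e\|\le C(\|\epsilon\|+\Lambda)$. Hence $U\le C(1+\E\|\epsilon\|^2)$, and Lemma~\ref{lem:code} implies
\[
U\le C_1(G+\Omega^2+U/\Omega)
\]
with $C_1\ge1$ independent of $\Omega$. We choose $\Omega=2C_1G^{1/3}$. Then $U\le CG$ and $\sum_k\E\kappa_k\le\Gamma+CG^{2/3}$. By~\eqref{eq:Gbound}, $\delta\log^2\fc\le CG^{-1/3}$. So~\eqref{eq:epskappa} becomes
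\begin{equation}\label{eq:eps}
\E\|\epsilon\|^2\le2\sigma^2\Gamma+CG^{2/3}.
\end{equation}

\emph{Step 3: The unactuated directions.} We use the lower bound to show that $\epsilon$ averages out over time. Since $U\le CG$, Lemma~\ref{lem:converse} gives $\E\|\epsilon^*\|^2\ge2\sigma^2\Gamma-C\sqrt G$. The difference $\epsilon_k-\epsilon_k^*$ is a function of $z_{<k}$, and hence orthogonal to $\epsilon_k^*$. By~\eqref{eq:eps},
\[
\E\|\epsilon-\epsilon^*\|^2=\E\|\epsilon\|^2-\E\|\epsilon^*\|^2\le CG^{2/3}.
\]
Write $\epsilon=(\epsilon-\epsilon^*)+(\epsilon^*+\sigma v)-\sigma v$. Both $\epsilon_k^*+\sigma v_k=z_k-\E[z_k\mid z_{<k}]$ and $\sigma v_k$ are martingale difference sequences with total second moment at most $C\fc$. By Cauchy--Schwarz and Doob's inequality, $X=\max_k|\epsilon_1+\dots+\epsilon_k|$ satisfies
\begin{equation}\label{eq:X}
\E X^2\le C\fc\,G^{2/3}.
\end{equation}
Let $\zeta=(\Pi\epsilon)\lin$. On $\mathcal A$, we have $|e-\zeta|\le|\Pi_\perp e|+CT\Lambda$, so
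\[
|f(x)-f(r)-Df(r)\zeta|\le C\big(|\Pi_\perp e|+T\Lambda+|\zeta|^2\big).
\]
The matrix $Df(r(t))$ is bounded and Lipschitz in $t$, and $|\int_0^t\zeta|\le CTX$. Integration by parts gives $|\int_0^tDf(r)\zeta|\le CTX$. Applying Gronwall's inequality to the differential equation in~\eqref{eq:perp}, we find on $\mathcal A$ that
\[
\sup|\Pi_\perp e|\le CT\big(X+\|\epsilon\|^2+\Lambda\big),\qquad
\|\Pi_\perp e\|^2\le CT\big(X^2+\|\epsilon\|^4+\Lambda^2\big).
\]
On $\mathcal A$, $T\|\epsilon\|^4\le4\delta^2\|\epsilon\|^2$, and $\delta^2G\le C$ by~\eqref{eq:Gbound}. Thus~\eqref{eq:bad}, \eqref{eq:eps}, and~\eqref{eq:X} give $\E\|\Pi_\perp e\|^2\le CG^{2/3}$. Adding $\E\|\Pi e\|^2\le\E\|\epsilon\|^2$ completes the proof.
\end{proof}

\begin{remark}
The theorem assigns a value to data. Suppose that $\|g\|_{C^1}\le L$ almost surely under a matched prior, and let $J_0^*$ and $\Gamma_0$ refer to this prior. By the chain rule, $\Gamma_0-\E_{\mathcal D}\Gamma$ equals the unconditional information $\MI(\mathcal D;s+\sigma v)$. Averaging~\eqref{eq:main} over datasets and using Jensen's inequality gives
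\[
J_0^*-\E_{\mathcal D}J^*=\frac{2\sigma^2}{\fc}\Big(\MI(\mathcal D;s+\sigma v)+O\big((1+\Gamma_0)^{2/3}\big)\Big).
\]
\end{remark}

Robust designs describe uncertainty by a set of models. The law carries over to this case, extending the link between minimax filtering and capacity~\cite{No} to the closed loop.

\begin{corollary}\label{cor:minimax}
Let $f$, $r$, and $\fc$ be as in Theorem~\ref{thm:main}. Let $\mathcal G$ be a nonempty set of matched drifts with $\|g\|_{C^1}\le L$ that vanish outside a common compact set. Let $J_{\mathcal G}^*$ be the infimum over randomized controllers of the worst-case cost on $\mathcal G$. Let the capacity $\Gamma_{\mathcal G}$ be the supremum of $\Gamma$ over finitely supported distributions on $\mathcal G$. Then~\eqref{eq:main} holds for $J_{\mathcal G}^*$ and $\Gamma_{\mathcal G}$.
\end{corollary}
\begin{proof}
The worst-case cost is at least every average cost, which gives the lower bound.

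For the upper bound, fix $\fc$ and consider the controllers~\eqref{eq:controller} built from finitely supported distributions on $\mathcal G$. The bound~\eqref{eq:coarse} is pathwise, so it holds for each of them under every $g\in\mathcal G$. Thus $T\|e\|^2$ has uniformly bounded second moment. If $\sup|g-g'|\le\tau$, equal inputs produce states within $C\tau$ of each other. The two laws of the measurements then have relative entropy at most $C\fc\tau^2$. By Pinsker's inequality, the costs of these controllers, and of their mixtures, are uniformly equicontinuous in $g$.

By Arzel\`a--Ascoli, there is therefore a finite $\mathcal G_0\subset\mathcal G$ on which the worst-case cost of each mixture is within $T$ of that on $\mathcal G$. The cost vectors of finite mixtures form a convex subset of $\R^{\mathcal G_0}$. For each distribution on $\mathcal G_0$, one of them has average at most $\bar J=2\sigma^2T(\Gamma_{\mathcal G}+C(1+\Gamma_{\mathcal G})^{2/3})$. By the separating hyperplane theorem, one of them has all entries at most $\bar J+T$.
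\end{proof}

\subsection{Gaussian Process Models}
Let $g$ now be Gaussian, and put $\tilde s=s-\E s$. If $K$ is the covariance matrix of $(s_1,\dots,s_{\fc})$, then $\Gamma=\frac12\log\det(I+\sigma^{-2}K)$. To separate data from frequency, let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the covariance operator of $s$ on $L^2([0,1];\R^n)$. They do not depend on $\fc$.

\begin{lemma}\label{lem:spec}
The quantity $\Gamma'=\frac12\sum_j\log(1+\fc\lambda_j/\sigma^2)$ satisfies $|\sqrt\Gamma-\sqrt{\Gamma'}|\le C\sqrt T$.
\end{lemma}
\begin{proof}
On positive trace-class operators, $\Phi(A)=\frac12\log\det(I+\fc\sigma^{-2}A)$ is monotone and subadditive, and $\Phi(bA)\le b\Phi(A)$ for $b\ge1$. Since
\[
\operatorname{Cov}(w+w')\preceq(1+b)\operatorname{Cov}w+(1+1/b)\operatorname{Cov}w'\qquad\text{for all }b>0,
\]
the map $w\mapsto\Phi(\operatorname{Cov}w)^{1/2}$ obeys the triangle inequality. Its value is $\sqrt{\Gamma'}$ at $\tilde s$, and $\sqrt\Gamma$ at the step function equal to $\tilde s_k$ on $I_k$. These functions differ by at most $C\Lambda T$. Now use $\Phi(A)\le\fc\operatorname{tr}A/(2\sigma^2)$.
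\end{proof}

Theorem~\ref{thm:main} is sharp for large $\Gamma$. For GPs, we can also treat small $\Gamma$ and unmatched uncertainty. In the latter case, we include the unactuated part of the posterior mean in $f$, so that the reference is feasible for the learned model.

\begin{theorem}\label{thm:gp}
Let Assumption~\ref{ass:reg} hold, let $g$ be Gaussian with $\E\Pi_\perp g=0$, and let $\fc\ge f_0$. Then
\begin{equation}\label{eq:floor}
c\,\E\|\Pi_\perp s\|_{L^2}^2-CT^2\ \le\ J^*\ \le\ C\Big(\sum_j\lambda_j+T^2\Big).
\end{equation}
If Assumption~\ref{ass:match} also holds, then $J^*+T^2\asymp T\Gamma'+T^2$.
\end{theorem}
\begin{proof}
The norms $\sqrt T\|\tilde s\|$ and $\|\tilde s\|_{L^2}$ differ by at most $C\Lambda T$, and the same holds for $\Pi_\perp s$.

Choose the open-loop input with $a_k=-\E s_k$. Then $\sup|a+\E s|\le CT$, and Gronwall's inequality gives $\sup|\rho|\le\Lambda\exp(\Lambda)(\|\tilde s\|_{L^2}+CT)$. Cauchy--Schwarz and the Gaussian moment bounds prove the upper bound in~\eqref{eq:floor}.

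For any controller, \eqref{eq:rho} gives $\|a+s\|\le5\Lambda\|e\|+\Lambda^2\sqrt T$. Since $\Pr(\Lambda>C)\le1/96$ for large $C$, we have for every $b\ge0$
\begin{equation}\label{eq:imp}
\Pr\big(\|a+s\|^2\ge b\big)\ge\tfrac1{48}\quad\Longrightarrow\quad\E\|e\|^2\ge cb-CT .
\end{equation}
As $\|a+s\|\ge\|\Pi_\perp s\|$, the lower bound in~\eqref{eq:floor} follows from~\eqref{eq:pz}.

For the last claim, Lemma~\ref{lem:spec} lets us replace $\Gamma'$ by $\Gamma$. Theorem~\ref{thm:main} covers $\Gamma\ge C_2$ for a large constant $C_2$, so let $\Gamma\le C_2$. Then $2\Gamma\le\sigma^{-2}\operatorname{tr}K\le\exp(2\Gamma)-1\le C\Gamma$, and~\eqref{eq:floor} gives the upper bound.

For the lower bound, we may assume $\E\|e\|^2\le\sigma^2/576$, since otherwise $\E\|e\|^2\ge c\Gamma$. By~\eqref{eq:converse}, $\MI(s;a)\le\MI(g;z)\le1/1152$. So the law of $(a,s)$ is within $1/48$ in total variation of the product of its marginals. Under the product law, the symmetry of $\tilde s$ and~\eqref{eq:pz} give $\|a+s\|^2\ge\frac12\operatorname{tr}K$ with probability at least $1/24$. Now apply~\eqref{eq:imp}.
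\end{proof}

\section{Evaluation}\label{sec:eval}
We evaluate the law analytically for standard kernels.

\begin{assumption}\label{ass:grid}
Under the prior, the components of $g$ along $p$ fixed orthonormal directions are independent copies of a stationary GP, multiplied by a smooth compactly supported function equal to one on $\mathcal X=[0,1]^n$. The other components vanish. The data are observations of $g$ with independent $\mathcal N(0,\sigma_\mathrm{n}^2I)$ noise at the centers of a partition of $\mathcal X$ into $N\ge1$ congruent cubes. The reference lies in $\mathcal X$ and satisfies $|r(t)-r(t')|\ge|t-t'|/L$.
\end{assumption}

Constants may now also depend on the kernel and on $\sigma_\mathrm{n}$. In the \emph{matched case}, the $p=m$ directions span the range of $B$ and Assumption~\ref{ass:match} holds.

Let $R\phi=\phi\circ r$, regarded as a map from the space with norm~\eqref{eq:rkhs} to $L^2[0,1]$, and let $V$ denote integration from $0$. The $\lambda_j$ are the squared singular values $\mu_1\ge\mu_2\ge\dots$ of $VR$, each repeated $p$ times.

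For a Mat\'ern kernel of smoothness $\nu>1$, the sample paths are $C^1$, and $\|\cdot\|_0$ on $\mathcal X$ is equivalent to the Sobolev norm of order $\beta=\nu+n/2$~\cite{vdV}. Define
\[
\varepsilon_N=N^{-\frac{2\nu+1}{2\nu+n}} .
\]

\begin{lemma}\label{lem:eig}
Under Assumption~\ref{ass:grid}, a Mat\'ern kernel gives $\mu_j\asymp j^{-2}\min\{\varepsilon_N,j^{-2\nu-1}\}$. The upper bound holds for every kernel whose RKHS embeds continuously in $H^\beta(\mathcal X)$.
\end{lemma}
\begin{proof}
Put $h_N=N^{-1/(2\nu+n)}$, and partition $\mathcal X$ into cubes $Q$ of side $h$. By the Bramble--Hilbert lemma~\cite{Dupont} and Sobolev embedding, there are polynomials $P_Q$ of degree less than $\beta$, linear in $\phi$, with
\[
\sup_Q|\phi-P_Q|\le Ch^\nu|\phi|_{H^\beta(Q)} .
\]
The squared seminorms sum to at most $C\|\phi\|_0^2$. The reference meets $O(1/h)$ cubes and spends time $O(h)$ in each. So $R$ is within $Ch^{\nu+1/2}$ of an operator of rank $O(1/h)$, and its $j$-th singular value is $O(j^{-\nu-1/2})$.

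Now take $h\asymp h_N$. Each cube contains a regular grid of $\asymp Nh^n\asymp h^{-2\nu}$ data points. For large $N$, the mean square of $P_Q$ on this grid is at least $c\sup_Q|P_Q|^2$. Hence
\[
\sup_Q|\phi|^2\le Ch^{2\nu}\Big(|\phi|_{H^\beta(Q)}^2+\sum_{x^{(i)}\in Q}\phi(x^{(i)})^2\Big).
\]
Summing over cubes gives $\|R\|^2\le Ch^{2\nu+1}\le C\varepsilon_N$. For bounded $N$, this follows from Sobolev embedding. The $j$-th singular value of $V$ is at most $1/j$, and the $(2j-1)$-th singular value of $VR$ is at most the product of the $j$-th ones of $V$ and $R$. This proves the upper bound.

For the lower bound, let $M=\lceil1/(jh_N)\rceil$ and $h=1/(4jM)\asymp\min\{h_N,1/j\}$. For $i=1,\dots,4jM$, center a smooth nonnegative bump $\phi_i$ of fixed shape and radius $h/(2L)$ at $r((i-\frac12)h)$. The bumps do not overlap, and $\phi_i\circ r$ vanishes outside $[(i-1)h,ih]$. Scale them by factors $\asymp1$ so that $\int_0^1\phi_i\circ r=h$. Each support contains at most $C(1+Nh^n)\le Ch^{-2\nu}$ data points. Scaling at integer Sobolev orders and interpolation give
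\[
\Big\|\sum_ic_i\phi_i\Big\|_N^2\le Ch^{-2\nu}\sum_ic_i^2 .
\]
Split $[0,1]$ into $j$ equal blocks. In the four quarters of block $l$, give the bumps the coefficients $b_l,0,-b_l,0$. For the resulting $\phi$, the function $VR\phi$ equals $b_l/(4j)$ on the second quarter of block $l$. On this $j$-dimensional space,
\[
\|VR\phi\|_{L^2}^2\ge(4j)^{-3}|b|^2,\qquad\|\phi\|_N^2\le Ch^{-2\nu-1}j^{-1}|b|^2 .
\]
The min-max principle gives $\mu_j\ge cj^{-2}h^{2\nu+1}$.
\end{proof}

\begin{theorem}\label{thm:matern}
Let Assumptions~\ref{ass:reg} and~\ref{ass:grid} hold with a Mat\'ern kernel, $\nu>1$, and $\fc\ge f_0$. In the matched case,
\begin{equation}\label{eq:matern}
J^*+\fc^{-2}\asymp\min\Big\{\varepsilon_N,\ \sqrt{\varepsilon_N/\fc},\ \fc^{-\frac{2\nu+2}{2\nu+3}}\Big\}+\fc^{-2}.
\end{equation}
If instead $p=n>m$ and the unactuated part of the posterior mean is included in $f$, then $J^*+\fc^{-2}\asymp\varepsilon_N+\fc^{-2}$.
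\end{theorem}
\begin{proof}
We claim that $\Gamma'\asymp\min\{\fc\varepsilon_N,\sqrt{\fc\varepsilon_N},\fc^{1/(2\nu+3)}\}$. The upper bounds follow from Lemma~\ref{lem:eig}, $\log(1+x)\le x$, and $\sum_j\log(1+xj^{-b})\le C_bx^{1/b}$ for $b>1$. For the lower bound, use the first term of $\Gamma'$ if $\fc\varepsilon_N\le1$. Otherwise, each $\mu_j$ with $j\le\min\{\sqrt{\fc\varepsilon_N},\fc^{1/(2\nu+3)}\}$ contributes at least $c$. Theorem~\ref{thm:gp} now gives~\eqref{eq:matern}. If $p=n>m$, both $\E\|\Pi_\perp s\|_{L^2}^2$ and $\sum_j\lambda_j$ are $\asymp\varepsilon_N$, and~\eqref{eq:floor} applies.
\end{proof}

For the SE kernel used in~\cite{Romer}, a data point and a feedback sample have nearly the same worth.

\begin{theorem}\label{thm:se}
Consider the matched case of Assumption~\ref{ass:grid} with the kernel $\sigma_g^2\exp(-|x-x'|^2/(2\ell^2))$. Let $\fc\to\infty$, with $L$ in Assumption~\ref{ass:reg} fixed. If $N=o(\fc^2)$, then $J^*=(N+\fc)^{-1+o(1)}$. If $r(t)=r_0+tr_1$ is a fixed line segment and $\log N/\log\fc\to\alpha\in[0,1)$, then
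\begin{equation}\label{eq:se}
J^*=\big(1-\alpha^2+o(1)\big)\,\frac{m\sigma^2\log^2\fc}{2\fc\log\log\fc}.
\end{equation}
\end{theorem}
\begin{proof}
The RKHS embeds in every $H^\beta(\mathcal X)$, so the upper bound of Lemma~\ref{lem:eig} holds for all $\nu$. For every $b>0$, this gives $\sum_j\mu_j\le C_bN^{-1+b}$ and $T\Gamma'\le C_b(N+\fc)^{-1+b}$. Testing with $k_0(x)=\exp(-|x-r(0)|^2/(2\ell^2))$ gives $\mu_1\ge c/N$, and thus $T\Gamma'\ge c/(N+\fc)$. The first claim follows from Theorem~\ref{thm:gp}.

For the line segment, put $\gamma=|r_1|/\ell$ and $\tau(x)=r_1\tp(x-r_0)/|r_1|^2$. The functions $\sigma_g(\gamma\tau)^ik_0/\sqrt{i!}$, $i\ge0$, belong to an orthonormal basis of the RKHS whose other members vanish on the line~\cite{Steinwart}. Truncating this basis gives $\mu_j\le C^jj^{-j}$.

Conversely, let $P(\tau)=\sum_{i=1}^jb_i\tau^i$ and $\phi=(P'(\tau)-\gamma^2\tau P(\tau))k_0$. Then $\|\phi\|_N^2\le C^j(j^j+N)|b|^2$ and $VR\phi(t)=P(t)\exp(-\gamma^2t^2/2)$. The coefficients of the Legendre polynomials on $[0,1]$ grow at most exponentially with the degree, so $\|P\|_{L^2}^2\ge C^{-j}|b|^2$. Hence $\mu_j\ge C^{-j}/(j^j+N)$.

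Let $A=\log\fc$. The indices $j>2A/\log A$ contribute $O(1)$ to $\Gamma'$. Uniformly over the others, $j=o(A)$ and $j\log j=j\log A+o(A)$. The three bounds on $\mu_j$ therefore give
\[
\log(1+\fc\mu_j/\sigma^2)=\max\big\{0,\,A-\max\{\alpha A,\,j\log A\}\big\}+o(A).
\]
Summation yields $2\Gamma'=m(1-\alpha^2+o(1))A^2/(2\log A)$. Theorem~\ref{thm:main} and Lemma~\ref{lem:spec} give~\eqref{eq:se}.
\end{proof}

As an example, consider the planar quadrotor of~\cite{Romer}. With velocities expressed in the body frame, its input matrix is constant, with $n=6$ and $m=2$. We cut off the known drift smoothly outside the workspace and model state-dependent thrust and torque errors by Mat\'ern GPs with $\nu=5/2$. Under the assumptions of Theorem~\ref{thm:matern}, for $\fc\ge CN^{3/11}$,
\[
J^*\asymp
\begin{cases}
N^{-6/11}, & \fc\le N^{6/11},\\
N^{-3/11}\fc^{-1/2}, & N^{6/11}\le\fc\le N^{8/11},\\
\fc^{-7/8}, & \fc\ge N^{8/11}.
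\end{cases}
\]
In the middle regime, the order of the cost is constant along $N\propto\fc^{-11/6}$.

\section{Discussion}
The three regimes have a simple interpretation. When $\Gamma$ is bounded, the measurements reveal little that the data have not, and open-loop control has the optimal order. In the middle regime, feedback corrects model errors on scales that the data also resolve, so the two can be exchanged. At still higher frequencies, feedback resolves finer scales than the data, which then no longer affect the order of the cost. With unmatched uncertainty, the planned reference is itself infeasible by an amount that feedback cannot remove.

Our setting differs from that of~\cite{Romer}, so the formulas are not predictions of their simulated costs. We require sensor noise and an unknown drift that does not depend on the input, and we make no claim about stability on an infinite horizon. The lower bounds remain valid under input constraints and penalties, but the upper bounds need not. A positive definite state weight changes the cost by at most constant factors. The sharp constant extends, by a change of coordinates, to weights proportional to the inverse sensor covariance. Finally, the controller~\eqref{eq:controller} establishes attainability, and we have not addressed its computational cost.

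\section{Conclusion}
We determined the optimal finite-horizon tracking cost for nonlinear systems with matched state-dependent uncertainty, a constant input matrix, noisy state measurements, and free inputs. When the missing information is large, each nat that the data fail to supply costs $2\sigma^2/\fc$ to leading order, and neither adaptation nor probing lowers this price. For GP models, the resulting tradeoff between data and control frequency can be computed from the posterior covariance before any controller is designed.

\end{document}
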